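# A Dynamic Large-Update Interior-Point Method for Linear Optimization That Exploits Nested Block Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Terlaky proposed a primal-dual interior-point method (IPM) for linear optimization (LO) that makes a large update at every iteration, uses no inner iterations, and stops after $\mathcal O(n^{2/3}\log\frac n\varepsilon)$ steps. Later large-update methods lowered the factor $n^{2/3}$ to $\sqrt n$, and weighted path-following methods replaced $n$ by the number of constraints, up to logarithms. On problems made of many loosely linked blocks, these bounds still grow as a power of the number of blocks. We present a deterministic dynamic large-update IPM, again without inner iterations, that avoids this growth. It needs a strictly feasible start in the neighborhood of Peng and Terlaky. Suppose that the constraint matrix is given with a nested block structure of fixed depth $H$, in which the couplings at the successive levels have rank at most $r_0,\dots,r_{H-1}$. Then the method stops after
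$$\mathcal O\Big(\sqrt{r_0r_1\cdots r_{H-1}}\;\log^{2H+3}n\;\log\frac n\varepsilon\Big)$$
iterations. Each iteration solves one Newton system and computes the diagonals of $\mathcal O(H)$ projection matrices. Linking rows and linking columns may both occur at every level. In particular, the bound is polylogarithmic in the number of scenarios for stochastic LO with a fixed number of stages and bounded stage sizes. With no structure, and no projections to compute, the method needs $\mathcal O(\sqrt n\log\frac n\varepsilon)$ iterations.

**Keywords:** Linear Optimization, Primal-Dual Interior-Point Method, Large Update, Block Structure, Leverage Scores, Polynomial Complexity.

*AMS Subject Classification:* 90C05, 90C51

# 1 Introduction

Beginning with Karmarkar [6], IPMs have been compared by the number of Newton systems that they solve in the worst case. We study this number for the pair
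$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$
where $A\in\Re^{m\times n}$ has rank $m$ and $n\ge2$. A feasible pair $(x,s)$ with $x,s>0$ is called strictly feasible, and we assume that one such pair $(x^0,s^0)$ is known. We write
$$w=xs,\qquad g=x^Ts,\qquad \mu_{gap}=\frac gn,\qquad \mu_h=\frac n{\sum_i 1/w_i}.$$
The central path consists of the strictly feasible pairs with $w=\mu e$, $\mu>0$, where $e$ is the all-one vector; see [13] for background. A primal-dual IPM moves along the solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=h. \tag{1}$$
The classical choice is $h=\mu e-w$. The update is *large* if the gap at the target is below the present gap by a constant factor. For the classical direction, the standard bound with large updates is $\mathcal O(n\log\frac n\varepsilon)$, against $\mathcal O(\sqrt n\log\frac n\varepsilon)$ with small ones. Self-regular directions were introduced in [11] to narrow this difference.

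Our starting point is the dynamic method of Peng and Terlaky [12]. It takes $h=\mu^2w^{-1}-w$, chooses a new $\mu\le\mu_{gap}/5$ at every iterate, and never recenters by inner iterations. It works in the neighborhood
$$\mu_{gap}\le\tau\mu_h,\qquad \tau\ge10. \tag{2}$$
The main result of [12] is an $\mathcal O(n^{2/3}\log\frac n\varepsilon)$ iteration bound. Salahi and Terlaky [14] reached $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ with other kernel functions. Ai and Zhang [1] reached $\mathcal O(\sqrt n\log\frac n\varepsilon)$ in a wide neighborhood.

Bounds below $\sqrt n$ come from another line of work. The randomized method of Lee and Sidford [8] has the factor $\sqrt m\log^{13}n$ in place of $\sqrt n$, even when the variables have upper bounds. Van den Brand, Lee, Sidford and Song [2] gave a primal-dual version. Both are small-update methods. The extension of [8] to products of convex blocks of constant dimension is mentioned as an open problem in [9].

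Many large LO problems consist of blocks joined by a few rows and columns, where each block may again have this form. Then $m$ and $n-m$ are typically both of order $n$, and the bounds above give nothing better than $\sqrt n$. Such structure has been used to make the iterations cheaper [5, 7]. For stochastic problems, the complexity parameter of barrier decomposition grows with the number of scenarios [3]. A bound on first-stage iterations that is free of this number was obtained in [10] under a probabilistic assumption. Outside the theory of IPMs, fast parallel algorithms are known for blocks joined by rows, with costs exponential in the number of linking rows [4].

We show that nested structure lowers the worst-case *number of iterations* of a dynamic large-update IPM. Let $\mathcal I=\{1,\dots,n\}$, and let $\Re^I$ be the space of vectors supported in $I\subseteq \mathcal I$. A subspace $L$ *splits* along a partition $\mathcal P$ of $\mathcal I$ if $L=\bigoplus_{I\in\mathcal P}(L\cap\Re^I)$.

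**Definition 1.1** A *hierarchy* for $A$ of depth $H\ge1$ and widths $r_0,\dots,r_{H-1}\ge1$ consists of the following.

- Partitions $\mathcal P_0,\dots,\mathcal P_H$ of $\mathcal I$, each refining the previous one, where $\mathcal P_0=\{\mathcal I\}$ and $\mathcal P_H$ consists of singletons.
- Subspaces $L_0=\operatorname{range}(A^T),L_1,\dots,L_H$, where $L_\ell$ splits along $\mathcal P_\ell$.
- For each $\ell<H$, subspaces $L_\ell^-\subseteq L_\ell\cap L_{\ell+1}$ and $L_\ell^+\supseteq L_\ell+L_{\ell+1}$ that split along $\mathcal P_\ell$ and satisfy
$$\dim(L_\ell^+\cap\Re^I)-\dim(L_\ell^-\cap\Re^I)\le r_\ell\qquad\text{for all }I\in\mathcal P_\ell.$$

In words, each block of level $\ell$ falls apart into blocks of level $\ell+1$ after a change of dimension at most $r_\ell$. The number and the sizes of the blocks are unrestricted. Every $A$ has the *trivial hierarchy*, with $H=1$, $L_1=L_0^-=\{0\}$, $L_0^+=\Re^n$ and $r_0=n$.

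Suppose that a hierarchy is given and that $(x^0,s^0)$ satisfies (2). For fixed $H$ and $\tau$, and with the usual normalization $(x^0)^Ts^0=n$, our method reaches $x^Ts<\varepsilon$ within
$$\mathcal O\Big(\sqrt{r_0\cdots r_{H-1}}\;\log^{2H+3}n\;\log\frac n\varepsilon\Big)\tag{3}$$
iterations (Theorem 3.4). For the trivial hierarchy the factor $\log^{2H+3}n$ is absent, so the bound of [12] is improved to that of [1] on every problem. Depth one gives a bound of Lee–Sidford type. The main contribution is the case of several levels. To our knowledge, no IPM was known to have a worst-case iteration bound polylogarithmic in the number of blocks for the doubly bordered and nested problems of Corollary 3.6.

The method shares the features of [12]: every update is large, there are no inner iterations, and the change of the gap is predicted exactly. Its direction and proximity measure are different from those of [12].

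Several ingredients are borrowed. Separate step sizes for the positive and negative parts of the right-hand side are due to Ai and Zhang [1]. Weighting by diagonals of projection matrices goes back to Vaidya [15] and is central to [8]. Our norm extends the mixed norm of [8] to a tree. In [2] the weights are stabilized by changing the exponents of the scaling by an inverse logarithm, and we use a variant of this device. What we add is a target assembled recursively from differences of projectors, with two estimates (Lemmas 2.3 and 2.4) that hold on all blocks of all levels with constants close to one.

Section 2 introduces the target and the proximity measure and proves these estimates. Section 3 presents the algorithm, its complexity and the applications. Section 4 contains concluding remarks.

Products, quotients, powers, minima and positive parts $z_+$ of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{Id}$ for the identity matrix and $e_i$ for the unit vectors. For $I\subseteq\mathcal I$ we put $z(I)=\sum_{i\in I}z_i$, while $z_I$ and $Z_I$ denote the entries of a vector and the rows of a matrix indexed by $I$. The block of $\mathcal P_\ell$ that contains $i$ is $I_\ell(i)$.

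# 2 Properties of the Target and the Proximity Measure

Fix a hierarchy and a number $0<\rho\le\frac1{200}$. For $0\le\ell<H$ put
$$\nu_\ell=\frac{\rho^2}{Hr_\ell},\qquad \kappa_H=\rho,\qquad \kappa_\ell=\rho\sqrt{\nu_\ell}\,\kappa_{\ell+1}. \tag{4}$$
Then $\kappa_\ell\le\rho^2\kappa_{\ell+1}$ and $\kappa_0=\rho^{2H+1}(H^Hr_0\cdots r_{H-1})^{-1/2}$.

Let $u>0$ be a scaling vector, let $U=\operatorname{diag}(u)$, and let $\Pi(L)$ be the orthogonal projector onto $U^{1/2}L$. Define
$$P_\ell=\Pi(L_\ell),\qquad \Pi_\ell^\pm=\Pi(L_\ell^\pm),\qquad R_\ell=\Pi_\ell^+-\Pi_\ell^-,\qquad S_\ell=\mathrm{Id}-\Pi_\ell^+-\Pi_\ell^-.$$
These matrices are block diagonal with respect to $\mathcal P_\ell$. The matrix $R_\ell$ is an orthogonal projector, and $S_\ell$ is symmetric with eigenvalues in $\{0,\pm1\}$. We call $\sigma_i^\ell=(R_\ell)_{ii}=\|R_\ell e_i\|^2$ the *scores* of level $\ell$. Taking traces gives $\sigma^\ell(I)\le r_\ell$ for $I\in\mathcal P_\ell$.

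**Proposition 2.1** *Let $\ell<H$.*

(i) *If $K=P_\ell-P_{\ell+1}$ or $K=S_\ell-\mathrm{Id}+2P_{\ell+1}$, then row $i$ of $K$ is supported in $I_\ell(i)$ and has norm at most $\sqrt{\sigma_i^\ell}$.*

(ii) *If $u$ depends differentiably on a real parameter and $\Lambda=\operatorname{diag}(u'/u)$, then $|(\sigma_i^\ell)'|\le\sqrt{\sigma_i^\ell}\,\|e_i^TS_\ell\Lambda R_\ell\|$.*

**Proof:** The two matrices in (i) are block diagonal with respect to $\mathcal P_\ell$. They equal
$$(P_\ell-\Pi_\ell^-)-(P_{\ell+1}-\Pi_\ell^-)\qquad\text{and}\qquad(P_{\ell+1}-\Pi_\ell^-)-(\Pi_\ell^+-P_{\ell+1}).$$
Each is a difference of two orthogonal projectors whose ranges lie in that of $R_\ell$. Hence $\|K\|\le1$ and $K=R_\ell K$, which proves (i).

Write $\Pi=V(V^TV)^{-1}V^T$, where $V$ is $U^{1/2}$ times a fixed basis matrix. From $V'=\frac12\Lambda V$ we get $\Pi'=\frac12(\Lambda\Pi+\Pi\Lambda)-\Pi\Lambda\Pi$. Subtracting this identity for $\Pi_\ell^-$ from the one for $\Pi_\ell^+$ gives
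$$R_\ell'=\tfrac12(S_\ell\Lambda R_\ell+R_\ell\Lambda S_\ell).$$
Thus $(\sigma_i^\ell)'=(e_i^TS_\ell\Lambda R_\ell)(R_\ell e_i)$, and (ii) follows. $\square$

For a vector $\varphi>0$ we define the *margin* $q=Q(\varphi,u)$ by the linear equations
$$q_i=\varphi_i+\sum_{\ell<H}\nu_\ell\,\sigma_i^\ell\,q(I_\ell(i)),\qquad i\in\mathcal I. \tag{5}$$
So every block hands out a small share of its total margin to its coordinates, in proportion to their scores.

**Proposition 2.2** *System (5) has a unique solution. It is linear in $\varphi$, smooth in $u$, and satisfies $q\ge\varphi$ and $q(\mathcal I)\le2\varphi(\mathcal I)$. Moreover, for $0\le k\le H$ and $i\in\mathcal I$,*
$$\sum_{\ell<k}\kappa_\ell\sqrt{\sigma_i^\ell\,q(I_\ell(i))}\;\le\;1.1\,\rho\,\kappa_k\sqrt{q_i}. \tag{6}$$

**Proof:** The system reads $q=\varphi+Mq$, where $M$ is nonnegative and has column sums at most $\sum_\ell\nu_\ell r_\ell=\rho^2$. The first claims follow from $(\mathrm{Id}-M)^{-1}=\sum_{j\ge0}M^j$. By (5) and (4), the term with index $\ell$ in (6) is at most $\kappa_\ell\sqrt{q_i/\nu_\ell}=\rho\kappa_{\ell+1}\sqrt{q_i}$. Finally, $\sum_{\ell<k}\kappa_{\ell+1}\le\kappa_k/(1-\rho^2)$. $\square$

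Relative changes will be measured in the norm
$$\|z\|_q=\max_{0\le k\le H}\ \max_{I\in\mathcal P_k}\ \frac1{\kappa_k}\Big(\frac{\sum_{i\in I}q_iz_i^2}{q(I)}\Big)^{1/2}.$$
It is monotone in $|z|$ and does not change when $q$ is multiplied by a positive scalar. Directly from the definition,
$$\|z\|_\infty\le\rho\|z\|_q,\qquad \|z\|_q\le\frac{\|z\|_\infty}{\kappa_0},\qquad \|z\|_{\tilde q}\le\exp\big(\|\ln(\tilde q/q)\|_\infty\big)\|z\|_q. \tag{7}$$

For the solution of (1) we use the scaled directions $d_x=\sqrt w\,\Delta x/x$ and $d_s=\sqrt w\,\Delta s/s$. Their sum is $p=h/\sqrt w$. They are orthogonal, so $d_x$, $d_s$ and $d_x-d_s$ have Euclidean norm at most $\|p\|$. The first lemma shows that almost the same is true in the new norm.

**Lemma 2.3** *Let $q=Q(\varphi,u)$, where $\frac12e\le us/x\le2e$. Then each $d\in\{d_x,\,d_s,\,d_x-d_s\}$ satisfies*
$$\|d/\sqrt q\|_q\le(1+14\rho)\,\|p/\sqrt q\|_q.$$

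**Proof:** By homogeneity we may assume $\|p/\sqrt q\|_q=1$. Then $\|p_I\|\le\kappa_k\sqrt{q(I)}$ for all $k$ and $I\in\mathcal P_k$. Let $D=\operatorname{diag}(x/s)$ and $E=(UD^{-1})^{1/2}$, so that $\|E\|,\|E^{-1}\|\le\sqrt2$. Starting from $d_x^0=d_x$ and $d_s^0=d_s$, define
$$d_x^{\ell+1}=E(\mathrm{Id}-P_{\ell+1})E^{-1}d_x^\ell,\qquad d_s^{\ell+1}=E^{-1}P_{\ell+1}E\,d_s^\ell,\qquad p^\ell=d_x^\ell+d_s^\ell.$$
For every $\ell$ we have $d_x^\ell\in D^{-1/2}L_\ell^\perp$ and $d_s^\ell\in D^{1/2}L_\ell$. This has two consequences. First, since $L_\ell$ splits, the restrictions of $d_x^\ell$ and $d_s^\ell$ to any block of $\mathcal P_\ell$ are orthogonal. Second,
$$d_x^{\ell+1}-d_x^\ell=E(P_\ell-P_{\ell+1})E^{-1}d_x^\ell,\qquad d_s^{\ell+1}-d_s^\ell=-E^{-1}(P_\ell-P_{\ell+1})E\,d_s^\ell.$$
With $J=I_\ell(i)$, Proposition 2.1(i) therefore gives
$$|d_x^{\ell+1}-d_x^\ell|_i+|d_s^{\ell+1}-d_s^\ell|_i\le2\sqrt{\sigma_i^\ell}\,\big(\|(d_x^\ell)_J\|+\|(d_s^\ell)_J\|\big)\le3\sqrt{\sigma_i^\ell}\,\|p_J^\ell\|. \tag{8}$$

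We show by induction on $k$ that
$$|d_x^k-d_x|+|d_s^k-d_s|\le7\rho\kappa_k\sqrt q. \tag{9}$$
The case $k=0$ is clear. If (9) holds at a level $\ell$, then
$$\|p_J^\ell\|\le(1+7\rho)\kappa_\ell\sqrt{q(J)}\le 2\kappa_\ell\sqrt{q(J)}\qquad\text{for }J\in\mathcal P_\ell. \tag{10}$$
Inserting (10) into (8), summing over $\ell<k$ and using (6), we obtain (9) at level $k$.

Now let $I\in\mathcal P_k$, and let $d^k$ be the combination of $d_x^k$ and $d_s^k$ that corresponds to $d$. Orthogonality on $I$ gives $\|d_I^k\|\le\|p_I^k\|$. By (9) and (10), $\|d_I\|\le(1+14\rho)\kappa_k\sqrt{q(I)}$. $\square$

The second lemma bounds the speed of the margin. A single score can change arbitrarily fast relative to its size, because it is a difference. The contributions of the deeper levels in (5) make up for this.

**Lemma 2.4** *Let $\varphi>0$ and $u>0$ depend differentiably on a real parameter, and let $q=Q(\varphi,u)$. Then*
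$$\|q'/q\|_q\le(1+6\rho)\big(\|u'/u\|_q+\|\varphi'/q\|_q\big).$$

**Proof:** Put $\delta=u'/u$, $\Lambda=\operatorname{diag}(\delta)$, $\psi=q'/q$ and $\gamma_i^\ell=\nu_\ell\,q(I_\ell(i))$. By (5),
$$\sum_\ell\gamma_i^\ell\sigma_i^\ell\le q_i. \tag{11}$$
For $J\subseteq\mathcal I$ let $\langle\psi\rangle_J=\sum_{j\in J}q_j\psi_j/q(J)$. Differentiating (5) gives $q'=\varphi'+G+F$, where
$$G_i=\sum_\ell\gamma_i^\ell(\sigma_i^\ell)',\qquad F_i=\sum_\ell\gamma_i^\ell\sigma_i^\ell\,\langle\psi\rangle_{I_\ell(i)}.$$
Fix $0\le k\le H$ and $I\in\mathcal P_k$.

We estimate $G$ first. Let $Z^\ell=\Lambda\operatorname{diag}(\gamma^\ell)^{1/2}R_\ell$, and form the $n\times nH$ matrices
$$Z=[Z^0,\dots,Z^{H-1}],\qquad Y=[S_0Z^0,\dots,S_{H-1}Z^{H-1}].$$
The vector $\gamma^\ell$ is constant on each block of $\mathcal P_\ell$, so $\operatorname{diag}(\gamma^\ell)^{1/2}$ commutes with $S_\ell$. Proposition 2.1(ii), the Cauchy–Schwarz inequality and (11) thus give $G_i^2\le q_i\|e_i^TY\|^2$. From (11) we also get $\|e_i^TZ\|^2\le q_i\delta_i^2$, and hence
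$$\|Z_J\|_F\le\kappa_j\sqrt{q(J)}\,\|\delta\|_q\qquad\text{for }J\in\mathcal P_j,\ 0\le j\le H. \tag{12}$$

We decompose $S_\ell=B_\ell+\sum_{j<k}K_{\ell j}$ as follows. For $\ell\ge k$ take $B_\ell=S_\ell$. For $\ell<k$ take
$$B_\ell=\mathrm{Id}-2P_k,\qquad K_{\ell\ell}=S_\ell-\mathrm{Id}+2P_{\ell+1},\qquad K_{\ell j}=2(P_{j+1}-P_j)\quad(\ell<j<k).$$
All other $K_{\ell j}$ are zero. This induces a decomposition $Y=Y^B+\sum_{j<k}Y^j$.

Each $B_\ell$ is block diagonal with respect to $\mathcal P_k$ and has norm at most one, so $\|Y_I^B\|_F\le\|Z_I\|_F$. By Proposition 2.1(i), row $i$ of $Y^j$ has norm at most $2\sqrt{\sigma_i^j}\,\|Z_{I_j(i)}\|_F$. By (12) and (6), row $i$ of $\sum_{j<k}Y^j$ then has norm at most $2.2\rho\kappa_k\sqrt{q_i}\,\|\delta\|_q$. Consequently
$$\Big(\sum_{i\in I}\frac{G_i^2}{q_i}\Big)^{1/2}\le\|Y_I\|_F\le(1+3\rho)\kappa_k\sqrt{q(I)}\,\|\delta\|_q.$$
As $k$ and $I$ are arbitrary, $\|G/q\|_q\le(1+3\rho)\|\delta\|_q$.

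We turn to $F$. By the Cauchy–Schwarz inequality and (11),
$$\sum_{i\in I}\frac{F_i^2}{q_i}\le\sum_\ell\sum_{i\in I}\gamma_i^\ell\sigma_i^\ell\,\langle\psi\rangle_{I_\ell(i)}^2.$$
For $\ell<k$ we have $|\langle\psi\rangle_{I_\ell(i)}|\le\kappa_\ell\|\psi\|_q\le\rho\kappa_k\|\psi\|_q$. By (11), these levels together contribute at most $\rho^2\kappa_k^2q(I)\|\psi\|_q^2$. Each level $\ell\ge k$ contributes at most
$$\nu_\ell r_\ell\sum_{J\in\mathcal P_\ell,\,J\subseteq I}q(J)\langle\psi\rangle_J^2\le\frac{\rho^2}H\sum_{i\in I}q_i\psi_i^2\le\frac{\rho^2}H\kappa_k^2\,q(I)\|\psi\|_q^2.$$
Hence $\|F/q\|_q\le2\rho\|\psi\|_q$.

Altogether $(1-2\rho)\|\psi\|_q\le\|\varphi'/q\|_q+(1+3\rho)\|\delta\|_q$. The lemma follows because $(1+3\rho)/(1-2\rho)\le1+6\rho$. $\square$

We can now define the target. Let $(x^0,s^0)$ satisfy (2), with products $w^0$ and gap $g^0$. Put
$$\Gamma=2\tau n^2,\qquad \beta=\frac1{4\log_2\Gamma},\qquad \rho=\frac\beta{100},\qquad \lambda_{\max}=\frac{\rho^2}{64},\qquad \lambda_{\min}=\frac{\lambda_{\max}}{4\Gamma}. \tag{13}$$
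For the trivial hierarchy we take $\rho=\frac1{200}$ instead. In that case all scores equal one, so $Q(\varphi,u)$ does not depend on $u$.

Besides the iterate $(x,s)$, the algorithm stores a *reference pair* $(\bar x,\bar s)$ with gap $\bar g$, and a number $\lambda\in[\lambda_{\min},\lambda_{\max}]$. These determine the scaling, the margin, a floor $f$ and the *target* $t$:
$$u=\Big(\frac xs\Big)^{1-\beta}\Big(\frac{\bar x}{\bar s}\Big)^{\beta},\qquad q=Q(\lambda w,u),\qquad f=\min\Big\{\frac{w^0}2,\frac{\mu_{gap}}{10}e\Big\},\qquad t=f+q. \tag{14}$$
The *proximity measure* is
$$\Phi(x,s,\lambda)=\big\|(t-w)_+/q\big\|_q.$$
It penalizes only those products that fall short of their targets.

**Proposition 2.5** *Let $(x,s)$ be strictly feasible with $g\le g^0$. Then*
$$f\ge\frac g\Gamma e,\qquad q\ge\lambda w,\qquad e^Tq\le2\lambda g,\qquad e^Tt\le\frac g8.$$
*If also $\Phi(x,s,\lambda)\le1$, then $w\ge f+(1-\rho)q$.*

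**Proof:** By (2), $w_i^0\ge(\sum_j1/w_j^0)^{-1}\ge g^0/(\tau n^2)$. Together with $\Gamma\ge10n$, this gives the bound on $f$. The next two bounds come from Proposition 2.2, and then $e^Tt\le g/10+2\lambda g\le g/8$. If $\Phi\le1$, then (7) gives $t-w\le\rho q$. $\square$

The inequality $e^Tt\le g/8$ says that aiming at $t$ is always a large update.

# 3 A Dynamic Large-Update IPM with Multilevel Targets

At each iterate we compute the target afresh and solve (1) with
$$h=\alpha\,(t-w)_+-\theta\,(w-t)_+,\qquad \alpha,\theta\in[0,1]. \tag{15}$$
For $\alpha=\theta$ this is the damped Newton step towards $t$. Let $(x^+,s^+)=(x+\Delta x,s+\Delta s)$. Since $\Delta x^T\Delta s=0$, the new gap is exactly $g^+=g+e^Th$. Put
$$\theta^*=\rho\kappa_0\sqrt\lambda,\qquad \lambda^+=\min\Big\{\lambda_{\max},\ (1+\rho\kappa_0)\frac{\lambda g}{g^+}\Big\}.$$
We call $(\alpha,\theta)$ *acceptable* if
$$x^+,s^+>0,\qquad g^+\le\big(1-\tfrac12\theta^*\big)g,\qquad \Phi(x^+,s^+,\lambda^+)\le1,$$
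where $\Phi$ is evaluated with the present reference pair.

---

**Algorithm for LO**

**Input:** a hierarchy for $A$; an accuracy $\varepsilon>0$; a parameter $\tau\ge10$; a strictly feasible $(x^0,y^0,s^0)$ satisfying (2).

**begin**

&emsp;$(x,y,s):=(x^0,y^0,s^0)$; $\ (\bar x,\bar s):=(x,s)$; $\ \lambda:=\lambda_{\min}$;

&emsp;**while** $x^Ts\ge\varepsilon$ **do**

&emsp;&emsp;compute the target $t$ by (14);

&emsp;&emsp;solve (1) with the right-hand side (15), for an acceptable $(\alpha,\theta)$;

&emsp;&emsp;$(x,y,s):=(x+\Delta x,\,y+\Delta y,\,s+\Delta s)$; $\ \lambda:=\lambda^+$;

&emsp;&emsp;**if** $x^Ts<\bar g/(4\Gamma)$ **then** reset $(\bar x,\bar s):=(x,s)$ and $\lambda:=\lambda_{\min}$;

&emsp;**end**

**end**

---

**Remark 3.1** Theorem 3.2 provides the default choice $(\alpha,\theta)=(1,\theta^*)$, so no search is required. With it, an iteration consists of one Newton system and one evaluation of (14). The evaluation needs the diagonals of $2H$ projectors and the solution of (5). This takes $\mathcal O(Hn^3)$ operations by dense linear algebra, and $\mathcal O(n)$ for the trivial hierarchy. One may also solve (1) for the two parts of (15), with one factorization, and search for a longer step. The analysis covers every acceptable choice. A reset changes only parameters and does not move the iterate.

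We call the state of the algorithm *admissible* if both stored pairs are strictly feasible, $\lambda\in[\lambda_{\min},\lambda_{\max}]$, and
$$\Phi(x,s,\lambda)\le1,\qquad g\le\bar g\le g^0,\qquad \lambda g\ge\lambda_{\min}\bar g,\qquad \bar x\bar s\ge\frac{\bar g}\Gamma e. \tag{16}$$
The third condition implies $g\ge\bar g/(4\Gamma)$.

The default step removes the present shortfall $(t-w)_+$ up to a second-order term, but it also moves the target. By Lemmas 2.3 and 2.4, this movement exceeds the old bound on the shortfall by a factor of at most $1+\mathcal O(\rho)$. The exponent $1-\beta$ in (14) brings the factor below one.

**Theorem 3.2** *In an admissible state, the pair $(\alpha,\theta)=(1,\theta^*)$ is acceptable.*

**Proof:** *The scaling.* From $(x-\bar x)^T(s-\bar s)=0$ we get $x^T\bar s+\bar x^Ts=g+\bar g\le2\bar g$. Proposition 2.5 gives $w\ge(g/\Gamma)e$. Hence, by (16),
$$\frac{x_i\bar s_i}{s_i\bar x_i}=\frac{(x_i\bar s_i)^2}{w_i\,\bar x_i\bar s_i}\le\frac{4\Gamma^2\bar g}{g}\le16\Gamma^3\le\Gamma^4.$$
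The same bound holds for the reciprocal. Since $\Gamma^{4\beta}=2$, we have $\frac12e\le us/x\le2e$, and Lemma 2.3 applies.

*Strict feasibility.* Let $z=(t-w)_+/q$, so that $\|z\|_q\le1$ and $|h|\le qz+\theta^*w$. By Proposition 2.5, $\lambda w\le q\le w/(1-\rho)$. Using (7), we obtain
$$\|p/\sqrt q\|_q\le\frac1{\sqrt{1-\rho}}+\frac{\theta^*}{\kappa_0\sqrt\lambda}\le1+2\rho.$$
Lemma 2.3 now gives $\|d/\sqrt q\|_q\le\exp(16\rho)$ for $d\in\{d_x,d_s,d_x-d_s\}$. Put $\xi=\Delta x/x=d_x/\sqrt w$ and $\eta=\Delta s/s=d_s/\sqrt w$. Using $q\le w/(1-\rho)$ and (7) once more, we get
$$\|\xi\|_q,\ \|\eta\|_q,\ \|\xi-\eta\|_q\le\exp(17\rho)\le1.1,\qquad \|d_xd_s/q\|_q\le1.3\rho. \tag{17}$$
In particular $\|\xi\|_\infty,\|\eta\|_\infty\le1.1\rho$, so $x^+,s^+>0$.

*The gap.* The Cauchy–Schwarz inequality, the level $k=0$ of the norm, and $\sqrt\lambda\le\rho/8$ yield
$$e^T(t-w)_+=q^Tz\le\kappa_0\,q(\mathcal I)\le2\kappa_0\lambda g\le\tfrac14\theta^*g.$$
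Also $\frac78g\le e^T(w-t)_+\le g$. Therefore
$$(1-\theta^*)g\le g^+\le\big(1-\tfrac58\theta^*\big)g. \tag{18}$$

*The movement of the margin.* For $\omega\in[0,1]$ let $w_\omega$, $u_\omega$ and $q_\omega$ be the products, scaling and margin at $(x+\omega\Delta x,s+\omega\Delta s)$, with $\lambda$ and the reference pair held fixed. Primes denote derivatives in $\omega$. We have
$$\frac{u_\omega'}{u_\omega}=(1-\beta)\frac{\xi-\eta}{(e+\omega\xi)(e+\omega\eta)},\qquad w_\omega'=h+2\omega\,d_xd_s.$$
From (17), $\beta=100\rho$ and $(1-1.1\rho)^{-2}\le\exp(3\rho)$ it follows that
$$\|u_\omega'/u_\omega\|_q\le\exp(-80\rho),\qquad \|\lambda w_\omega'/q\|_q\le\lambda+\frac{\theta^*}{\kappa_0}+3\lambda\rho\le\rho^2. \tag{19}$$
For the trivial hierarchy the margin does not depend on the scaling. There we replace $u_\omega$ by the constant $u$, and (19) holds again.

Let $[0,\omega_1]$ be the largest subinterval of $[0,1]$ starting at $0$ on which $\|\ln(q_\omega/q)\|_\infty\le2\rho$. On this interval we apply Lemma 2.4 at $q_\omega$, and change the norm twice by (7). This gives
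$$\|q_\omega'/q_\omega\|_q\le\exp(10\rho)\big(\exp(-80\rho)+\exp(2\rho)\rho^2\big)\le\exp(-70\rho)+2\rho^2\le\exp(-69\rho).$$
By (7), $\|q_\omega'/q_\omega\|_\infty\le\rho$, so in fact $\|\ln(q_\omega/q)\|_\infty\le\rho$ on $[0,\omega_1]$. Continuity forces $\omega_1=1$. Writing $\hat q$ for the value of $q_\omega$ at $\omega=1$ and integrating, we find
$$\|\ln(\hat q/q)\|_\infty\le\rho,\qquad \|(\hat q-q)/q\|_q\le\exp(-68\rho). \tag{20}$$

By linearity, the new margin is $q^+=(\lambda^+/\lambda)\hat q$. By (18),
$$1\le\frac{\lambda^+}\lambda\le\frac{1+\rho\kappa_0}{1-\theta^*}\le1+2\rho\kappa_0.$$
Hence (7) and (20) give
$$\|(q^+-\hat q)/q\|_q\le2.1\rho. \tag{21}$$

*The new proximity.* Since $\alpha=1$ and $\theta^*\le1$, we have $w+h\ge t$. Thus $w^+=w+h+d_xd_s\ge t+d_xd_s$. The floor does not increase, because $g^+\le g$. Consequently
$$t^+-w^+\le q^+-q-d_xd_s.$$
By (17), (20) and (21), $\|(t^+-w^+)_+/q\|_q\le\exp(-68\rho)+4\rho$. Finally, $q^+\ge\exp(-\rho)q$ and $\|\cdot\|_{q^+}=\|\cdot\|_{\hat q}\le\exp(\rho)\|\cdot\|_q$. We conclude that
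$$\Phi(x^+,s^+,\lambda^+)\le\exp(-66\rho)+5\rho\le1-33\rho+5\rho<1.\qquad\square$$

Next we check that admissibility is preserved, also through a reset.

**Lemma 3.3** *The initial state is admissible. An iteration that begins in an admissible state and takes an acceptable step ends in an admissible state.*

**Proof:** Consider a strictly feasible pair with
$$g\le g^0,\qquad w-f\ge\tfrac12\lambda_{\max}w. \tag{22}$$
Take it as its own reference pair, with $\lambda=\lambda_{\min}$. By Proposition 2.5, $w\ge f\ge(g/\Gamma)e$ and
$$q_i\le2\lambda_{\min}g=\frac{\lambda_{\max}g}{2\Gamma}\le w_i-f_i.$$
So $\Phi=0$ and the state is admissible. The starting pair satisfies (22) because $f\le w^0/2$.

Now consider an acceptable step. It preserves the first, second and fourth conditions in (16), and $\lambda\le\lambda^+\le\lambda_{\max}$. There are three cases.

- If $\lambda^+<\lambda_{\max}$, then $\lambda^+g^+>\lambda g\ge\lambda_{\min}\bar g$. This is the third condition. It also gives $g^+>\bar g/(4\Gamma)$, so no reset occurs.
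- If $\lambda^+=\lambda_{\max}$ and no reset occurs, then $g^+\ge\bar g/(4\Gamma)$, which is again the third condition.
- If $\lambda^+=\lambda_{\max}$ and a reset occurs, then Proposition 2.5, applied before the reset, gives $w^+-f^+\ge(1-\rho)\lambda_{\max}w^+$. So the new pair satisfies (22). $\square$

We are ready for the main result.

**Theorem 3.4** *Let a hierarchy for $A$ of depth $H$ and widths $r_0,\dots,r_{H-1}$ be given. Let $(x^0,s^0)$ be strictly feasible and satisfy (2), and let $0<\varepsilon\le g^0$. Then the algorithm is well defined. For any choice of acceptable steps, it returns a strictly feasible pair with $x^Ts<\varepsilon$ after at most*
$$17\,\rho^{-2H-3}\sqrt{H^H\,r_0r_1\cdots r_{H-1}}\;\ln\frac{8\tau n^2g^0}\varepsilon$$
*iterations. Here $\rho^{-1}=400\log_2(2\tau n^2)$ in general, and $\rho^{-1}=200$ for the trivial hierarchy.*

*Every target satisfies $e^Tt\le x^Ts/8$, and every iterate satisfies $\mu_{gap}\le(2\tau+10)\mu_h$. If the start is on the central path, then every iterate satisfies $xs\ge\frac1{10}\mu_{gap}e$, and hence $\mu_{gap}\le10\mu_h$.*

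**Proof:** By Theorem 3.2 and Lemma 3.3, all states are admissible and an acceptable step always exists.

The resets divide the run into phases. Within a phase, $\lambda$ grows by a factor of at least $1+\rho\kappa_0$ per iteration until it equals $\lambda_{\max}$. This takes at most $1+2\ln(4\Gamma)/(\rho\kappa_0)$ iterations. From then on $\theta^*=\rho^2\kappa_0/8$, so each iteration multiplies the gap by at most $1-\rho^2\kappa_0/16$. The phase therefore ends within a further $1+16\ln(4\Gamma)/(\rho^2\kappa_0)$ iterations. In total it has at most $17\ln(4\Gamma)/(\rho^2\kappa_0)$ iterations.

Each completed phase divides the gap by more than $4\Gamma$. Hence at most $1+\ln(g^0/\varepsilon)/\ln(4\Gamma)$ phases contain an iteration. Multiplying the two bounds and inserting the value of $\kappa_0$ gives the iteration count.

Proposition 2.5 gives the bound on $e^Tt$, and also $w\ge f$. The latter implies $1/w_i\le2/w_i^0+10/\mu_{gap}$. Averaging over $i$, and using $g\le g^0$ and (2), we get $\mu_{gap}/\mu_h\le2\tau+10$. For a central start, $f=\frac1{10}\mu_{gap}e$ throughout. $\square$

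To apply the theorem, we translate matrix structure into a hierarchy.

**Lemma 3.5** *Let $\mathcal P_0,\dots,\mathcal P_H$ be partitions as in Definition 1.1. Let $A_0=A,A_1,\dots,A_H$ be $m\times n$ matrices such that each row of $A_\ell$ is supported in one block of $\mathcal P_\ell$. Suppose that, for $\ell<H$ and $I\in\mathcal P_\ell$, the columns of $A_\ell-A_{\ell+1}$ indexed by $I$ have rank at most $r_\ell$, where $r_\ell\ge1$. Then $A$ has a hierarchy of widths $2r_0,\dots,2r_{H-1}$.*

**Proof:** Take $L_\ell=\operatorname{range}(A_\ell^T)$, $L_\ell^+=L_\ell+L_{\ell+1}$ and $L_\ell^-=L_\ell\cap L_{\ell+1}$. These spaces split along $\mathcal P_\ell$. For $I\in\mathcal P_\ell$, the components of $L_\ell$ and $L_{\ell+1}$ in $\Re^I$ are the row spaces of two matrices whose difference has rank at most $r_\ell$. Each component therefore has codimension at most $r_\ell$ in their sum. So their intersection has codimension at most $2r_\ell$ in that sum. $\square$

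We call a matrix *nested of depth zero* if each row has at most one nonzero entry. We call it *nested with borders* $(r_0,\dots,r_{H-1})$ if setting at most $r_0$ rows and columns to zero makes it block diagonal, up to permutations, with blocks that are nested with borders $(r_1,\dots,r_{H-1})$.

**Corollary 3.6** *Let $\tau$ and $H$ be fixed, let the start be as in Theorem 3.4 with $g^0=n$, and let $\varepsilon\le1$. Assume that the structure named in each case is given, with all $r_\ell\ge1$. Then the algorithm needs $\mathcal O(N\log\frac n\varepsilon)$ iterations, with $N$ as follows.*

| | Structure of $A$ | $N$ |
|---|---|---|
| (a) | none | $\sqrt n$ |
| (b) | the nonbasic columns for some basis have rank at most $r_0$ | $\sqrt{r_0}\,\log^5n$ |
| (c) | a matrix of rank at most $r_0$, plus a block diagonal matrix whose blocks have rank at most $r_1$ | $\sqrt{r_0r_1}\,\log^7n$ |
| (d) | nested with borders $(r_0,\dots,r_{H-1})$ | $\sqrt{r_0\cdots r_{H-1}}\,\log^{2H+3}n$ |

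**Proof:** For (a), use the trivial hierarchy. In the other cases we apply Lemma 3.5.

For (b), row operations do not change $L_0$, so after ordering the columns we may assume $A=[\mathrm{Id},M]$ with $\operatorname{rank}M\le r_0$. Take $A_1=[\mathrm{Id},0]$.

For (c), let $A_1$ be the block diagonal summand, let $\mathcal P_1$ be its column partition, and take $A_2=0$.

For (d), let $A_\ell$ be the matrix left after $\ell$ rounds of setting borders to zero. For $0<\ell<H$, let $\mathcal P_\ell$ be the column partition of its blocks. The rows of $A_H$ are supported in singletons, as required. $\square$

Case (b) applies to every problem with $m<n$, with $r_0=\min\{m,n-m\}$. Case (c) covers any number of blocks joined by $r_0$ linking rows and columns in total. We mention two instances of (d).

*Multistage stochastic LO.* Consider a scenario tree with stages $0,\dots,H-1$. Each node of stage $\ell$ has at most $r_\ell$ nonnegative decision variables. It may have any number of equations and inequalities in its own variables and those of its ancestors. Add slack variables to the inequalities. Setting the decision columns of the root to zero separates the subtrees, and after $H$ such rounds only slack entries remain. So the matrix is nested with borders $(r_0,\dots,r_{H-1})$. The numbers of scenarios and of constraints enter (3) only through logarithms.

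*Bounded treedepth.* Join row $j$ to column $i$ whenever $A_{ji}\ne0$, and suppose that this bipartite graph has treedepth at most $H$. Separate its components, and then repeatedly remove the root of each elimination tree. This shows that $A$ is nested with $H$ borders equal to one. For fixed $H$, the iteration count is polylogarithmic in $n$ and linear in $\log\frac1\varepsilon$.

# 4 Concluding Remarks

The large neighborhood of Peng and Terlaky leaves much freedom in distributing the duality gap among the products $x_is_i$. We have used this freedom to protect, at every level of a block structure, the coordinates that are most exposed to the coupling between blocks. The resulting dynamic large-update IPM has the $\mathcal O(\sqrt n\log\frac n\varepsilon)$ bound on all problems. For a given hierarchy of fixed depth, the product of the widths takes the place of $n$, up to logarithms.

The result has limits. It bounds iterations rather than running time, and the scores may cost more than a sparse Newton system. The constants are large and have not been optimized, and we report no numerical tests. We obtain nothing below $\sqrt n$ for unstructured problems in which $m$ and $n-m$ are both of order $n$.

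Some questions remain. Each level costs a factor $\log^2n$, and it would be useful to know whether a constant factor per level suffices. We have assumed the hierarchy to be given, and one may ask for a target that adapts to the best hierarchy without knowing it. Finally, Lemmas 2.3 and 2.4 use the fact that the scaling is diagonal, so an extension to second-order cone and semidefinite optimization would need further arguments.
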